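# Minimax estimation of the diffusion coefficient from i.i.d. S.D.E. paths: the price of unvisited regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent paths of a $d$-dimensional diffusion on $[0,1]$ with time step $1/n$, and we estimate its $\beta$-Hölder diffusion matrix on a cube, the drift being unknown. The observations lie on only $N$ curves, and we determine when this matters. For $d\ge3$, the minimax quadratic risk is of order $(Nn)^{-2\beta/(2\beta+d)}+N^{-2\beta/(d-2)}$. In the plane, the second term becomes $\exp(-(c+o(1))\sqrt N)$ with an identified constant $c$, which gives a sharp threshold at $N\asymp\log^2n$. For $d\ge3$, we also find the exact asymptotic minimax risk in uniform norm. It is given by a variational problem for the scattering length of a Schrödinger operator, which links the Korostelev–Donoho constant of regression to Newtonian capacity. A bound for general classes gives the rate exponent in the regime of fine grids left open by Ribordy (2027).

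## 1. Introduction

Let $X=(X_t)_{t\in[0,1]}$ solve, in $\mathbb R^d$,
$$dX_t=b(X_t)\,dt+a^{1/2}(X_t)\,dW_t,\qquad X_0\sim\nu, \tag{1}$$
where $W$ is a standard Brownian motion and $a,b$ are unknown. We observe $N$ independent copies of $X$ at the times $k/n$, $0\le k\le n$, and we estimate $a$ on a compact cube $I$.

For $d=1$ and $N\propto n$, Ella-Mintsa (2023) obtains the quadratic risk $(Nn)^{-2\beta/(2\beta+1)}$. This is the rate of a regression with $Nn$ independent design points, and it relies on the observations being well spread over $I$. But refining the grid only adds points to the same $N$ curves. We ask when $Nn$ observations really count as $Nn$, and what replaces the classical answer when they do not.

**Related works.** For one scalar path, Florens-Zmirou (1993) introduced a kernel estimator, and Hoffmann (1999) found the minimax rate on the event that the local time is bounded below on $I$. Ella-Mintsa (2023) aims to remove this conditioning, treats repeated paths, and asks for the minimax rate. Ella-Mintsa (2025) proves lower bounds of the classical order for $d=1$. In several dimensions, Hoffmann and Ray (2025) treat one long reflected path.

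The closest work is Ribordy (2027), who studies our observation scheme for $d\ge2$ over a class of sparse wavelet expansions, with $n\asymp N^\delta$. He obtains the regression rate for $\delta$ in a bounded window. He also shows that for $d\geq3$ the number of paths alone bounds the risk from below. He leaves open the minimax rate above his window.

Exact uniform-norm constants in regression are due to Korostelev (1993) and Donoho (1994), and to Gaïffas (2007) for independent random design. The largest holes left by a Brownian path in dimension $d\ge3$ were studied by Dembo, Peres and Rosen (2003). The probabilistic theory of the scattering length goes back to Kac and Luttinger (1975) and Taylor (1976).

**Main contribution.**

1. We determine the minimax quadratic risk over Hölder classes in every dimension, from $N=1$ upwards and without conditioning (Theorem 3.1).
2. We bound the risk over general classes through their metric entropy. This gives the exact rate exponent for all $\delta$ above Ribordy's window (Theorem 3.2 and Corollary 3.3).
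3. Our main result is the exact asymptotic minimax risk in uniform norm for $d\ge3$ (Theorem 4.1). One formula covers the regime limited by noise, the regime limited by unvisited regions, and the transition between them.

The table summarizes the first result. The constant $\rho_*$ is defined in (3).

| Dimension | Minimax quadratic risk | Transition |
|---|---|---|
| $d=1$ | $(Nn)^{-2\beta/(2\beta+1)}+e^{-\Theta(N)}$ | $N\asymp\log n$ |
| $d=2$ | $(Nn)^{-\beta/(\beta+1)}+e^{-(1+o(1))\sqrt{8\pi\beta\rho_*N}}$ | $N\sim\dfrac{\beta\log^2n}{8\pi\rho_*(\beta+1)^2}$ |
| $d\ge3$ | $(Nn)^{-2\beta/(2\beta+d)}+N^{-2\beta/(d-2)}$ | $N\asymp n^{(d-2)/(2\beta+2)}$ |

**Outline of the paper.** Section 2 gives the framework. Section 3 treats the quadratic risk and Section 4 the uniform risk. Section 5 concludes, and Section 6 contains the proofs.

## 2. Framework and assumptions

We take $I=[0,1]^d$. Other cubes and time horizons reduce to this case by scaling. Fix $\beta\ge2$, $R>0$ and $\lambda>1$. Let $\ell$ be the largest integer strictly smaller than $\beta$, and set
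$$[f]_\beta=\max_{\partial^\ell}\ \sup_{x\ne y}\frac{|\partial^\ell f(x)-\partial^\ell f(y)|}{|x-y|^{\beta-\ell}},$$
where the maximum is over partial derivatives of order $\ell$.

The class $\Sigma=\Sigma(\beta,R)$ consists of the pairs $(a,b)$ defined on $\mathbb R^d$ such that:

- $a$ is symmetric, with eigenvalues in a compact subset of $(1/\lambda,\lambda)$;
- $[a_{pq}]_\beta<R$ for all $p,q$;
- $b$ is bounded by $\lambda$ and $\lambda$-Lipschitz.

**Assumption 2.1.**

1. The pair $(a,b)$ belongs to $\Sigma$.
2. The initial law $\nu$ is fixed, and its restriction to a neighbourhood of $I$ has a bounded density.
3. $1\le N\le n^\vartheta$ for a fixed $\vartheta<1+d/\beta$.

Item 2 allows a deterministic starting point outside $I$, or any bounded initial density. Item 3 is the high-frequency condition under which the usual discretization term $n^{-2}$ is negligible. With $h_0=(Nn)^{-1/(2\beta+d)}$, it gives some $\eta_0>0$ such that
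$$h_0^2\ge h_0^\beta\ge n^{-1+\eta_0}. \tag{2}$$

### 2.1 Definitions and notations

Write $\Delta=1/n$, and let $X^j_k$ be the position of path $j$ at time $k\Delta$. Sums without indices run over $1\le j\le N$ and $0\le k<n$. The count of a set $Q$ is $Z(Q)=\sum\mathbf 1_Q(X_k^j)$.

Let $\nu_t$ be the density of $X_t$, and define
$$\rho_{a,b}(x)=\int_0^1\nu_t(x)\,dt,\qquad \rho_*=\inf_{(a,b)\in\Sigma,\ x\in I}\rho_{a,b}(x)\sqrt{\det a(x)}>0. \tag{3}$$
We put $\kappa(h)=1$ if $d=1$, $\kappa(h)=1/\log(e/h)$ if $d=2$, and $\kappa(h)=h^{d-2}$ if $d\ge3$.

For a matrix $A$, let $|A|_\infty=\max_{p,q}|A_{pq}|$. For a function $g$, let $\|g\|_Q=\sup_Q|g|$. The two minimax risks are
$$\mathcal R_2=\inf_{\widehat a}\sup_\Sigma\mathbb E\int_I|\widehat a-a|_\infty^2,\qquad \mathcal R_\infty=\inf_{\widehat a}\sup_\Sigma\mathbb E\sup_I|\widehat a-a|_\infty .$$
The constants $c,C>0$ may change from line to line. They do not depend on $N$ or $n$.

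### 2.2 The regression model

Each entry $f=a_{pq}$ is estimated separately, from the responses
$$U_k^j=\frac{(X^j_{k+1}-X^j_k)_p\,(X^j_{k+1}-X^j_k)_q}{\Delta}=f(X_k^j)+r_k^j+\zeta_k^j,$$
where $\zeta_k^j=U_k^j-\mathbb E[U_k^j\mid X_k^j]$.

### 2.3 The scattering length

Let $d\ge3$, let $A$ be positive definite, and let $V\ge0$ be bounded with compact support. Set
$$u(y)=\mathbb E\exp\Big(-\int_0^\infty V(y+A^{1/2}W_t)\,dt\Big).$$
Then $1-u=G_A*(Vu)$, where $G_A$ is the Green function of $A^{1/2}W$. The scattering length of $V$ is
$$\Gamma_A(V)=\int Vu=\inf_{w\in C_c^\infty,\ 0\le w\le1}\int\Big(\tfrac12\nabla w\cdot A\nabla w+V(1-w)^2\Big). \tag{4}$$
See Kac and Luttinger (1975) and Taylor (1976). The infimum is approached as $w\to1-u$.

By (4), $\Gamma_A$ is nondecreasing, concave and translation invariant, and it is positive unless $V=0$ a.e. It also satisfies
$$\begin{gathered}
\Gamma_A(\tau V)\ge(\tau\wedge1)\Gamma_A(V),\qquad \sup_{\tau>0}\Gamma_A(\tau V)<\infty,\\
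|\Gamma_A(V)-\Gamma_A(V')|\le\|V-V'\|_{L^1},\qquad \Gamma_A(V(\cdot/r))=r^{d-2}\Gamma_A(r^2V),\\
\Gamma_{A'}(V')\le(1+\eta)\Gamma_A(V)\quad\text{if } A'\le(1+\eta)A\text{ and }V'\le(1+\eta)V.
\end{gathered}\tag{5}$$

## 3. Estimation of the diffusion coefficient in quadratic risk

### 3.1 Hölder classes

For a dyadic cube $Q\subset I$ of side $h\ge h_0$, let $\widehat f_Q$ be a least squares polynomial of degree at most $\ell$, fitted to the pairs $(X_k^j,U_k^j)$ with $X_k^j\in Q$.

Given $x\in I$, start from the interval $[-\lambda,\lambda]$. Go through the dyadic cubes containing $x$, from the largest to the smallest, and intersect successively with
$$[\widehat f_Q(x)-C_1h^\beta,\ \widehat f_Q(x)+C_1h^\beta],$$
where $C_1$ is a large constant. The estimator is the midpoint of the last nonempty intersection. This is the rule of Goldenshluger and Nemirovski (1997). Here it selects a larger cube wherever the paths have left a hole.

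**Theorem 3.1.** *Under Assumption 2.1, the following holds for $n$ large enough, with $v_{N,n}=(Nn)^{-2\beta/(2\beta+d)}$.*

1. *If $d=1$, then $c(v_{N,n}+e^{-CN})\le\mathcal R_2\le C(v_{N,n}+e^{-cN})$.*
2. *If $d=2$, then for every $\eta\in(0,1)$,*
$$c_\eta\Big(v_{N,n}+e^{-(1+\eta)\sqrt{8\pi\beta\rho_*N}}\Big)\le\mathcal R_2\le C_\eta\Big(v_{N,n}+e^{-(1-\eta)\sqrt{8\pi\beta\rho_*N}}\Big).$$
3. *If $d\ge3$, then $\mathcal R_2\asymp v_{N,n}+N^{-2\beta/(d-2)}$.*

*The estimator above attains the upper bounds, with $C_1$ depending on $\eta$ when $d=2$.*

For $d\ge3$, refining the grid beyond $n\asymp N^{(2\beta+2)/(d-2)}$ therefore does not improve the rate. For $d=2$, put $N_c=\beta\log^2n/(8\pi\rho_*(\beta+1)^2)$. The regression rate holds if $N\ge(1+\eta)N_c$, and it fails by a power of $n$ if $N\le(1-\eta)N_c$.

For $N=1$, the risk does not tend to zero. This applies to any subinterval that avoids the starting point. Hence the bound in the population norm $\|\cdot\|_n$ in Corollary 3.3 of Ella-Mintsa (2023) needs a conditioning such as Hoffmann's. Our argument does not concern his bound at the observed points.

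### 3.2 General classes

Let $\mathcal F\subset\Sigma(2,R)$ be a class whose diffusion matrices are bounded in $C^s(I)$ for some $s>0$. Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of these matrices in $L^2(I)$, with centres in the class.

**Theorem 3.2.** *Suppose that item 2 of Assumption 2.1 holds. There is $C>0$ with the following property. Let $n$ be large, and let $1/h\geq2$ be an integer such that $h\ge n^{-1/(2s+2)}$ and $N\kappa(h)\ge C\log(Nn)$. Then the entrywise least squares estimator over the net satisfies*
$$\sup_{\mathcal F}\mathbb E\int_I|\widehat a-a|_\infty^2\le C\Big(\varepsilon^2+(1+H(\varepsilon))\frac{h^{2s+2}}N+\frac1{n^2}\Big).$$

Ribordy's class $\Sigma^m$, for $m\ge2$, consists of uniformly elliptic matrices that are bounded in $C^2$. Their tensor spline prewavelet coefficients on $I$ satisfy $|w_{l,i}|\le L_02^{-|l|_1/2-m|l|_\infty}$, and the $\ell^2$ norm of all but the $S$ largest is at most $RS^{-m}$. The drift is fixed and bounded in $C^2$, the initial density is bounded, and $L_0,R$ are large enough.

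With $n\asymp N^\delta$, he finds the minimax rate for
$$\frac m{m+1}\le\delta<\frac{4m^2}{2m(d-1)+d-2}.$$
The next result removes the upper restriction.

**Corollary 3.3.** *Let $d\ge2$ and $\delta\ge m/(m+1)$. If $(d-2)\delta<2m+2$, the minimax quadratic risk over $\Sigma^m$ is of order*
$$\big(\log(Nn)/(Nn)\big)^{2m/(2m+1)}.$$
*If $(d-2)\delta\ge2m+2$, it equals*
$$N^{-\frac{2m(2m+d)}{(2m+1)(d-2)}+o(1)}.$$

The two lower bounds are Proposition 3.3(i) and Theorem 3.4 of Ribordy (2027). We prove the upper bounds.

## 4. Exact asymptotics of the uniform risk

### 4.1 The minimax risk

Let $d\ge3$, and write $V_{g,A}=g^2/(4|A|_\infty^2)$. For $\tau,t>0$, define
$$J_\tau(t)=\inf\ \rho_{a,b}(x)\,\Gamma_{a(x)}\big(\tau V_{g,a(x)}\big).$$
The infimum is over $(a,b)\in\Sigma$, $x\in I$, and compactly supported $g$ with $[g]_\beta\le R$ and $g(0)=t$.

We show in Section 6.4 that $J_\tau$ is continuous and increases from $0$ to $\infty$. So there is a unique $\varepsilon_{N,n}\in(0,1)$ with
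$$N\,J_n(\varepsilon_{N,n})=\frac d\beta\log\frac1{\varepsilon_{N,n}}. \tag{6}$$

**Theorem 4.1.** *Let $d\ge3$ and $N\to\infty$. Under Assumption 2.1,*
$$\mathcal R_\infty=(1+o(1))\,\varepsilon_{N,n},$$
*and*
$$\varepsilon_{N,n}\asymp\Big(\frac{\log(Nn)}{Nn}\Big)^{\beta/(2\beta+d)}+\Big(\frac{\log N}N\Big)^{\beta/(d-2)}.$$

To leading exponential order, $\exp(-NJ_n(\varepsilon))$ is the probability of mistaking the sign of a least favourable bump of height $\varepsilon$. Equation (6) balances it against the number $\varepsilon^{-d/\beta}$ of possible locations.

For weak potentials, $\Gamma_A(V)\sim\int V$, and (6) becomes the optimal recovery problem behind the Korostelev–Donoho constant. For strong potentials, $\Gamma_A(V)$ approaches the capacity of $\{V>0\}$, and (6) describes the highest bump that fits in a hole. In between, the largest errors occur where the paths spend unusually little time and the noise is also unusually large.

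### 4.2 The estimator

Put $h=\varepsilon_{N,n}^{1/\beta}$. Fix $t>1$, a large $T$ and a small $\eta>0$. Let $\mathcal W=[-T,T]^d$ and $\mathcal H=\{g:[g]_\beta\le R\}$.

By the Arzelà–Ascoli theorem, there is a finite-dimensional space $\mathcal S\subset C(\mathcal W)$ that contains the polynomials of degree at most $\ell$ and approximates every element of $\mathcal H$ within $\eta$ on $\mathcal W$. The set
$$\mathcal C=\{g\in\mathcal S:\ \|g-\widetilde g\|_{\mathcal W}\le\eta\text{ for some }\widetilde g\in\mathcal H\}$$
is convex, symmetric, and stable under the addition of constants.

Cover $I$ by $O(h^{-d})$ cells $x_*+h[-1,1]^d$ with $x_*\in I$. For a given cell, put $Y_k^j=(X_k^j-x_*)/h$ and
$$\gamma(g)=\sum\big(U_k^j-h^\beta g(Y_k^j)\big)^2\mathbf 1_{\mathcal W}(Y_k^j),\qquad F_y(v)=\inf\{\gamma(g):g\in\mathcal C,\ g(y)=v\}.$$
The estimate at $x_*+hy$ is $h^\beta\widehat v(y)$, where
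$$\widehat v(y)=\sup\{v:\ |v|\le2\lambda h^{-\beta},\ F_y(v+t)<F_y(v-t)\},$$
with the value $-2\lambda h^{-\beta}$ if the set is empty. Comparing a contrast at $v-t$ and $v+t$ is an idea of Huber (1968).

## 5. Conclusion

The regression rate holds as long as the paths cover the cube at the scale of the optimal bandwidth. Beyond that point, the risk is governed by hitting probabilities. For $d\ge3$, the scattering length describes the whole transition, including the constant.

Our estimators use the parameters of the class, and we have not studied adaptation. The exact uniform risk in the plane also remains open, because distant holes are strongly correlated there and our second moment argument does not apply.

## 6. Proofs

Let $p_t(x,y)$ be the transition density, $P(x,dy)=p_\Delta(x,y)\,dy$, and $\varphi_A$ the $\mathcal N(0,A)$ density. Let $I^+$ be a compact neighbourhood of $I$ inside the open set where $\nu$ has a bounded density.

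We call a scale $h\le1$ *coarse* if $nh^2\ge n^{\eta_1}$, for a fixed small $\eta_1>0$. By (2), all scales $h\ge ch_0$ are coarse for large $n$.

### 6.1 Technical results

**Proposition 6.1 (classical).** *The following holds uniformly over $\Sigma$ and $0<t\le2$.*

1. *We have $ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}$. The densities are equicontinuous for $t$ bounded away from $0$. The bounds remain true if the coefficients switch between elements of $\Sigma$ at deterministic times.*
2. *We have $|p_t(x,y)-\varphi_{ta(y)}(y-x)|\le Ct^{1/4-d/2}e^{-c|x-y|^2/t}$.*
3. *Let $\widetilde a,\widetilde b,\widetilde\psi$ be bounded and Lipschitz, with $\widetilde a$ uniformly elliptic and $\widetilde\psi$ symmetric. Let $q_z$ be the density at time $1$, started from $0$, for the coefficients $(\widetilde a+z\widetilde\psi,\widetilde b)$. Then $z\mapsto q_z(y)$ extends holomorphically to $|z|<z_0$, with $|q_z(y)|\le Ce^{-c|y|^2}$. The constants depend only on the bounds and the ellipticity.*

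Item 1 is in Aronson (1968). It applies to all Lipschitz $a$, since the generator can be written in divergence form with bounded drift. Items 2 and 3 come from the parametrix construction (Friedman, 1964, Chapters 1 and 9). For small complex $z$ the operator is uniformly parabolic, each term of the parametrix series is holomorphic in $z$, and the series converges uniformly.

Item 1 has the following consequences on $I^+$, uniformly over $\Sigma$:

- $\nu_t\le C$ for $t\le2$, and $\nu_t\ge c$ for $1/4\le t\le2$;
- the functions $\rho_{a,b}$ are equicontinuous, and $\Delta\sum_{k<n}\nu_{k\Delta}\to\rho_{a,b}$ uniformly;
- if $a'\to a$ uniformly within $\Sigma$, then $\rho_{a',b}\to\rho_{a,b}$ uniformly, by convergence of the solutions of (1) and equicontinuity.

**Lemma 6.2.** *We have $|r_k^j|\le C\Delta$. For every function $g$ with $\sup|g|\le c$,*
$$\mathbb E\exp\Big(\sum g(X_k^j)\zeta_k^j-C\sum g(X_k^j)^2\Big)\le1. \tag{7}$$
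*Given $X_k=x$, the variable $\zeta_k$ has a bounded exponential moment, and*
$$\mathbb E\zeta_k^2=(a_{pp}a_{qq}+a_{pq}^2)(x)+O(\sqrt\Delta),\qquad\mathbb E[(X_{k+1}-x)\zeta_k]=O(\Delta).$$

*Proof.* By Itô's formula, $\mathbb E_xU_0$ is the average over $t\in[0,\Delta]$ of
$$\mathbb E_x\big[a_{pq}(X_t)+(X_t-x)_pb_q(X_t)+(X_t-x)_qb_p(X_t)\big].$$
This is $a_{pq}(x)+O(t)$, because $\nabla a$ and $b$ are bounded and Lipschitz.

The normalized increment $(X_\Delta-x)/\sqrt\Delta$ is uniformly sub-Gaussian. Hence $\mathbb E_xe^{\mu\zeta_0}\le e^{C\mu^2}$ for $|\mu|\le c$, and (7) follows by successive conditioning. The same increment is within $O(\sqrt\Delta)$ of an $\mathcal N(0,a(x))$ vector in every $L^p$. This gives the last two formulas, since odd Gaussian moments vanish. ∎

**Lemma 6.3.** *There are $k_0$ and $C_0$ with the following property. Divide a cube $Q$ of side $h$ into $k_0^d$ equal subcubes.*

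1. *Every polynomial $g$ of degree at most $\ell$ satisfies $|g|\ge\|g\|_Q/2$ on some subcube.*
2. *If $[g]_\beta\le R'$ on $Q$ and $\|g\|_Q\ge C_0R'h^\beta$, then $|g|\ge\|g\|_Q/4$ on some subcube.*

*The same holds for any smoothness $s>0$ in place of $\beta$.*

*Proof.* For polynomials, $\|\nabla g\|_Q\le C\|g\|_Q/h$, so we take the subcube containing a maximizer of $|g|$. In item 2, the Taylor polynomial is within $\|g\|_Q/8$ of $g$, and we apply item 1 to it. ∎

**Lemma 6.4.** *Let $Q\subset I^+$ be a cube of coarse side $h$, and let $M=Nnh^d$. For $\Lambda\ge C$,*
$$\mathbb P(Z(Q)\ge\Lambda M)\le e^{-c\Lambda N\kappa(h)},\qquad\mathbb P(Z(Q)\le M/\Lambda)\le e^{-cN\kappa(h)}.$$
*The second bound also holds for the count restricted to $k\le n/2$.*

*If $d=2$, $Q\subset I$ and $\eta>0$, then for $\Lambda$ large and $h$ small, both depending on $\eta$,*
$$\mathbb P(Z(Q)\le M/\Lambda)\le\exp\Big(-\frac{(1-\eta)\pi\rho_*N}{\log(1/h)}\Big).$$

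*Proof.* Let $Z_1$ be the count of one path, so that $\mathbb EZ_1\asymp nh^d$. By Proposition 6.1,
$$G:=\sup_y\sum_{k=0}^n\mathbb P_y(X_k\in Q)\le1+\sum_{k=1}^n\min\big(1,Ch^d(k\Delta)^{-d/2}\big)\le\overline G:=\frac{Cnh^d}{\kappa(h)}.$$
The Markov property gives $\mathbb EZ_1^m\le m!\,\overline G^{\,m-1}\mathbb EZ_1$. So $\mathbb E\exp(Z_1/(2\overline G))\le e^{C\kappa(h)}$, and Markov's inequality gives the first bound.

Now mark each visit to $Q$ independently with probability $v=1-e^{-\mu}$. The probability of no mark is $\mathbb Ee^{-\mu Z_1}$. Conditioning on the first mark gives $v\,\mathbb EZ_1\le(1+vG)\,\mathbb P(\text{some mark})$. Therefore
$$\mathbb P(Z(Q)\le M/\Lambda)\le\exp\Big(\frac{\mu M}\Lambda-\frac{Nv\,\mathbb EZ_1}{1+vG}\Big).$$
Take $\mu=B\kappa(h)/(nh^d)$, which tends to $0$ for fixed $B$. The choice $B=1$ gives the second bound, also for the restricted count.

If $d=2$ and $x\in Q$, Proposition 6.1 gives, as $h\to0$,
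$$\mathbb EZ_1=nh^2(\rho_{a,b}(x)+o(1)),\qquad G\le(1+o(1))\frac{nh^2\log(1/h)}{\pi\sqrt{\det a(x)}}.$$
Choosing first $B$ and then $\Lambda/B$ large gives the last bound. ∎

**Lemma 6.5.** *Let $Q\subset I^+$ be a closed cube of side $h$.*

1. *The continuous path hits $Q$ during $[0,1]$ with probability at most $C\kappa(h)$.*
2. *If $d=2$ and $x\in Q$, this probability is at most $(\pi\rho_{a,b}(x)\sqrt{\det a(x)}+o(1))/\log(1/h)$, uniformly as $h\to0$.*
3. *If $d\ge3$, the path hits $Q$ during $[1-\delta,1]$ with probability at most $C(\delta+h^2)h^{d-2}$. Started at distance $r$ from $Q$, it hits $Q$ before time $1$ with probability at most $C(h/r)^{d-2}$.*

*Proof.* For a closed set $F$ and a measure $\mu$, the strong Markov property gives
$$\mathbb P(X\text{ hits }F\text{ in }[t_1,t_2])\ \inf_{y\in F}\int_0^{\delta'}\!\!\int p_t(y,z)\,\mu(dz)\,dt\le\int_{t_1}^{t_2+\delta'}\!\!\int\nu_t\,d\mu\,dt. \tag{8}$$
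Take $F=Q$ and let $\mu$ be Lebesgue measure on $Q$.

For $d\ge3$ and $\delta'=h^2$, the infimum is at least $ch^2$. We bound the right side using $\nu_t\le C$, or using $\int_0^2p_t(y,z)\,dt\le C|y-z|^{2-d}$ for a fixed starting point.

For $d=2$ and fixed $\delta'$, item 2 of Proposition 6.1 shows that the infimum is $(1+o(1))h^2\log(1/h)/(\pi\sqrt{\det a(x)})$. The right side is $h^2(\rho_{a,b}(x)+O(\delta')+o(1))$, and $\delta'$ is arbitrary. The case $d=1$ is trivial. ∎

**Lemma 6.6.** *Let $(a,b),(a',b)\in\Sigma$ with $a'-a=\epsilon\,\psi((\cdot-x_*)/h)$. Here $\psi$ is a fixed Lipschitz matrix function with compact support, $h$ is coarse, and $\epsilon\to0$ as $n\to\infty$. Let $p,p'$ be the two transition densities at time $\Delta$. For $0<\alpha<1$, set*
$$\Phi_\alpha=(1-\alpha)p+\alpha p'-p^{1-\alpha}(p')^\alpha .$$
*Then, uniformly in $x$,*
$$0\le\Phi_\alpha(x,y)\le C\epsilon^2\Delta^{-d/2}e^{-c|y-x|^2/\Delta},$$
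$$\int\Phi_\alpha(x,y)\,dy=\epsilon^2\Big\{\frac{\alpha(1-\alpha)}4\operatorname{tr}\Big[\Big(a(x)^{-1}\psi\big(\tfrac{x-x_*}h\big)\Big)^2\Big]+o(1)\Big\}.$$
*If $x$ is at distance at least $h$ from the support of $a'-a$, then $\int|p-p'|(x,y)\,dy\le Ce^{-cnh^2}$.*

*Proof.* Rescale time by $\Delta$ and space by $\sqrt\Delta$ around $x$. The two densities become $q_0$ and $q_\epsilon$ in item 3 of Proposition 6.1.

By Cauchy's estimates, $|q_z|$ and $|\partial_z^2q_z|$ are at most $Ce^{-c|y|^2}$ for $|z|\le z_0/2$. Since $q_z\ge0$ for real $z$, Taylor's formula gives Glaeser's inequality
$$(\partial_zq_z)^2\le Ce^{-c|y|^2}q_z,\qquad -z_0/4\le z\le z_0/4.$$
Hence $(\sqrt{q_\epsilon}-\sqrt{q_0})^2\le C\epsilon^2e^{-c|y|^2}$. The function $\alpha\mapsto\Phi_\alpha$ is concave and vanishes at $0$ and $1$. So $0\le\Phi_\alpha\le2\Phi_{1/2}=(\sqrt p-\sqrt{p'})^2$, which proves the first claim.

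For the second claim, it suffices to consider sequences along which $a(x)\to A$ and $\psi((x-x_*)/h)\to\Psi$. The rescaled coefficients converge locally uniformly to $(A+z\Psi,0)$. By weak convergence and equicontinuity, $q_z(y)\to\varphi_{A+z\Psi}(y)$ for real $z$. By Vitali's theorem, the derivatives in $z$ converge locally uniformly too.

Dominated convergence now shows that $\epsilon^{-2}\int\Phi_\alpha$ tends to $\alpha(1-\alpha)/2$ times the Gaussian Fisher information $\frac12\operatorname{tr}[(A^{-1}\Psi)^2]$.

For the last claim, the two solutions driven by the same Brownian motion coincide until they have moved a distance $h$. ∎

### 6.2 Proof of Theorem 3.1

**Upper bound.** Let $Q$ be a dyadic cube of side $h\ge h_0$, and let $M=Nnh^d$. Let $\Omega_Q$ be the event on which:

- $Z(Q)\le\Lambda M$;
- each subcube of Lemma 6.3 has count at least $M/\Lambda$;
- $|\sum(e\mathbf 1_Q)(X_k^j)\zeta_k^j|\le\Lambda Mh^\beta$ for each monomial $e$ of degree at most $\ell$, rescaled to $Q$.

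Use Lemma 6.4, and apply (7) to $\pm ch^\beta e\mathbf 1_Q$. For a large constant $\Lambda$,
$$\mathbb P(\Omega_Q^c)\le Ce^{-cNnh^{2\beta+d}}+Ce^{-cN\kappa(h)}. \tag{9}$$
If $d=2$, $h\le h_\eta$ and $\Lambda=\Lambda_\eta$, the second exponent can be replaced by $-(1-\eta)\pi\rho_*N/\log(1/h)$.

Let $g$ be the difference between $\widehat f_Q$ and a Taylor polynomial of $f$ on $Q$. Since $\Delta\le h^\beta$, the normal equations give, on $\Omega_Q$,
$$\frac M{4\Lambda}\|g\|_Q^2\le\sum(g^2\mathbf 1_Q)(X_k^j)=\sum(g\mathbf 1_Q)(X_k^j)\big(\zeta_k^j+O(h^\beta)\big)\le C\Lambda Mh^\beta\|g\|_Q.$$
Thus $\|\widehat f_Q-f\|_Q\le C_1h^\beta$ on $\Omega_Q$, which fixes $C_1$.

If $\Omega_Q$ holds for all dyadic cubes that contain $x$ and have side greater than $h$, then the error at $x$ is at most $Ch^\beta$. Decomposing according to the largest cube that fails,
$$\mathbb E|\widehat f(x)-f(x)|^2\le Ch_0^{2\beta}+C\sum_{\text{dyadic }h\ge h_0}h^{2\beta}\,\mathbb P(\Omega^c_{Q_h(x)}).$$
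The first term of (9) contributes $O(h_0^{2\beta})=O(v_{N,n})$. The second contributes $O(e^{-cN})$ if $d=1$, and $O(N^{-2\beta/(d-2)})$ if $d\ge3$.

If $d=2$, the scales $h>h_\eta$ contribute $O(e^{-c_\eta N})$. For the others, put $L=\log(1/h)$. The arithmetic–geometric mean inequality gives
$$e^{-2\beta L-(1-\eta)\pi\rho_*N/L}\le e^{-2\beta\eta L}\,e^{-(1-\eta)\sqrt{8\pi\beta\rho_*N}},$$
and the first factor is summable over dyadic scales.

**Lower bound.** Fix $(a,b)\in\Sigma$ and a cube $I'\subset I$. Take $m\asymp h^{-d}$ disjoint cubes $Q_i\subset I'$ of side $h$ with centres $x_i$. Let $\psi\neq0$ be a smooth function supported in $(-1/2,1/2)^d$, and set
$$a_\theta=a+c_0h^\beta\sum_i\theta_i\,\psi\Big(\frac{\cdot-x_i}h\Big)\mathrm{Id},\qquad\theta\in\{0,1\}^m.$$
For small $c_0$, all pairs $(a_\theta,b)$ lie in $\Sigma$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives
$$\mathcal R_2\ge ch^{2\beta}\min\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\big), \tag{10}$$
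where the minimum is over pairs $\theta,\theta'$ that differ in one coordinate $i$.

*The term $v_{N,n}$.* Take $(a,b)=(\mathrm{Id},0)$ and $h=h_0$. The Hellinger affinity of one observed path is $\nu K^n1$, where $K$ has density $\sqrt{pp'}$. Since $K\le(P+P')/2$, the switching bound of Proposition 6.1 shows that $\nu K^k$ has a bounded density on $I^+$. By Lemma 6.6,
$$1-\nu K^n1=\sum_{k<n}\nu K^k(1-K1)\le Cc_0^2nh^{2\beta+d}+Cne^{-cnh^2}\le\frac1{2N}$$
for small $c_0$ and large $n$. The affinity of the $N$ paths is then at least $1/2$. So $1-\mathrm{TV}\ge1/8$ and $\mathcal R_2\ge cv_{N,n}$.

*The second term.* The two solutions coincide until they hit $Q_i$. Hence
$$1-\mathrm{TV}\ge\big(1-\mathbb P_\theta(X\text{ hits }Q_i)\big)^N.$$
If $d\ge3$, take $h=cN^{-1/(d-2)}$ and use Lemma 6.5. If $d=1$, use a single bump on a small fixed interval, which Brownian motion started from $\nu$ avoids with positive probability.

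If $d=2$, choose $(a,b)$ and $I'$ so that $\rho_{a,b}\sqrt{\det a}\le(1+\eta/2)\rho_*$ on $I'$. Take $h=e^{-L}$ with $L=\sqrt{\pi\rho_*N/(2\beta)}$. As $N\to\infty$, we have $a_\theta\to a$ uniformly. Lemma 6.5 and (10) then give
$$\mathcal R_2\ge c_\eta e^{-2\beta L-(1+\eta)\pi\rho_*N/L}\ge c_\eta e^{-(1+\eta)\sqrt{8\pi\beta\rho_*N}}.$$
For bounded $N$, a small fixed $h$ suffices. ∎

### 6.3 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Fix an entry $f$ and write $H=H(\varepsilon)$. Let $\mathcal G$ be the set of functions $(f'-f)\mathbf 1_I$, with $f'$ in the net. Let $\widehat g\in\mathcal G$ correspond to the estimator, and let $g_0\in\mathcal G$ satisfy $\|g_0\|_{L^2}\le\varepsilon$.

The least squares property gives
$$\sum\widehat g^{\,2}\le\sum g_0^2+2\sum(\widehat g-g_0)(\zeta+r).$$
By (7) and Jensen's inequality, $\mathbb E\max_{\mathcal G}(2\sum g\zeta-\frac12\sum g^2)\le C(1+H)$. Since $\mathbb E\sum g_0\zeta=0$ and $|r|\le C\Delta$,
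$$\frac1{Nn}\,\mathbb E\sum\widehat g^{\,2}(X_k^j)\le C\Big(\varepsilon^2+\frac{1+H}{Nn}+\Delta^2\Big). \tag{11}$$

It remains to pass from the observed points to $L^2(I)$. Partition $I$ into cubes of side $h$. By Lemma 6.4, outside an event of probability at most $1/(Nn)$, each of their subcubes contains at least $cNnh^d$ observations with $k\le n/2$. Call the good event $\Omega$.

Fix a large $\Lambda$. On $\Omega$, Lemma 6.3 shows that each cube $Q$ with $\|g\|_Q>\Lambda h^s$ satisfies
$$\int_Qg^2\le\frac C{Nn}\sum(g^2\mathbf 1_Q)(X_k^j).$$
On the other cubes, $g^2$ equals $w:=\min(g^2,\Lambda^2h^{2s})$.

Let $\overline w$ be the cubewise average of $w$. Put $k_1=\lceil nh^2\rceil$ and $\mu=(\Lambda^2h^{2s})^{-1}$. The Gaussian lower bound and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\mathbb E\big[e^{-\mu w(X_{k+k_1})}\mid X_k\big]\le e^{-c\mu\overline w(X_k)}.$$
Sum the terms $c\overline w(X_k^j)-w(X_{k+k_1}^j)$ over $j$ and over the indices $k\le n/2$ in one residue class modulo $k_1$. By successive conditioning, this sum $S$ satisfies $\mathbb Ee^{\mu S}\le1$. Hence $\mathbb E\max_{\mathcal G}S_+\le(1+H)/\mu$.

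On $\Omega$, we have $\sum_{j,\,k\le n/2}\overline w(X_k^j)\ge cNn\int w$. Adding the $k_1$ residue classes gives
$$\mathbb E\Big[\mathbf 1_\Omega\int_I\widehat g^{\,2}\Big]\le\frac C{Nn}\,\mathbb E\sum\widehat g^{\,2}(X_k^j)+C(1+H)\frac{h^{2s+2}}N.$$
We conclude with (11), the boundedness of $\widehat g$, and $1/n\le h^{2s+2}$. ∎

*Proof of Corollary 3.3.* By the coefficient bound, the block of level $l$ has $C^s(I)$ norm $O(2^{(s-m)|l|_\infty})$. So $\Sigma^m$ is bounded in $C^s(I)$ for every $s<m$.

The basis is a Riesz basis. To approximate within $\varepsilon$, keep the levels $|l|_\infty\le C\log(1/\varepsilon)$, select the $O(\varepsilon^{-1/m})$ largest coefficients, and quantize them. This gives $H(\varepsilon)\le C\varepsilon^{-1/m}\log(1/\varepsilon)$.

With $M=Nh^{-(2s+2)}$, Theorem 3.2 therefore bounds the risk by
$$C(\log M/M)^{2m/(2m+1)}+Cn^{-2}.$$
The last term is dominated by the first, because $M\le Nn$ and $\delta\ge m/(m+1)$.

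If $(d-2)\delta<2m+2$, take $s$ close to $m$ and $h\asymp n^{-1/(2s+2)}$, so that $M\asymp Nn$. Otherwise, take for $h$ a large multiple of $(\log N/N)^{1/(d-2)}$. Then $M=N^{(2s+d)/(d-2)+o(1)}$, and we let $s\uparrow m$. ∎

### 6.4 Proof of Theorem 4.1

#### 6.4.1 The variational problem

Applying (5) to $r^\beta g(\cdot/r)$ gives $J_\tau(r^\beta t)=r^{d-2}J_{\tau r^{2\beta+2}}(t)$. Hence
$$r^{d-2}J_\tau(t)\le J_\tau(r^\beta t)\le r^{2\beta+d}J_\tau(t),\qquad r\ge1. \tag{12}$$
For fixed $t$, we have $J_\tau(t)\asymp\tau\wedge1$. The upper bound follows from (5) with any fixed $g$. The lower bound holds because, by Lemma 6.3, every admissible $g$ satisfies $|g|\ge t/4$ on a cube of side $ct^{1/\beta}$. With (12), this shows that $J_\tau$ is continuous and increases from $0$ to $\infty$.

From now on, put
$$h=\varepsilon_{N,n}^{1/\beta},\qquad L=\log(1/h),\qquad\tau_N=nh^{2\beta+2}.$$
Equation (6) becomes
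$$Nh^{d-2}J_{\tau_N}(1)=dL. \tag{13}$$
Thus $N\min(nh^{2\beta+d},h^{d-2})\asymp L$, which gives the stated order of $\varepsilon_{N,n}$. In particular, $h\to0$ and eventually $h\ge h_0$. By passing to subsequences, we may assume that $\tau_N\to\tau\in[0,\infty]$.

Fix a smooth function $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Let $\chi_T=\chi(\cdot/T)$.

**Lemma 6.7.** *For each $t_1>0$ there is $\Lambda$ such that the following holds for all large $T$ and all $g\in\mathcal H$.*

1. *If $\|g\|_{\mathcal W}\ge\Lambda-1$, then for all $\tau'>0$, $(a,b)\in\Sigma$ and $x\in I$,*
$$\rho_{a,b}(x)\,\Gamma_{a(x)}(\tau'V_{g,a(x)}\mathbf 1_{\mathcal W})\ge2J_{\tau'}(t_1).$$
2. *If $\|g\|_{\mathcal W}\le\Lambda+1$, then $[\chi_Tg]_\beta\le R+o(1)$, uniformly as $T\to\infty$.*

*Proof.* In case 1, Lemma 6.3 gives $|g|\ge1$ on a cube of side $c\Lambda^{1/\beta}$ inside $\mathcal W$. By (5), the left side is at least $c(\tau'\wedge1)\Lambda^{(d-2)/\beta}$, which suffices for large $\Lambda$.

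In case 2, interpolation on unit cubes bounds the derivatives of $g$ up to order $\ell$ on $\mathcal W$, independently of $T$. Leibniz's rule then gives $[\chi_Tg]_\beta\le R+O(T^{-(\beta-\ell)})$. ∎

#### 6.4.2 Survival near a small obstacle

The next lemma gives the exponential moments needed for both bounds. Note that $h^{2\beta}=\tau_N\Delta/h^2$.

**Lemma 6.8.** *Suppose that $\tau<\infty$. Let $(a,b)\in\Sigma$ and $x_*\in I$ vary with $N$, with $a(x_*)\to A$. Put $B=x_*+h\mathcal W$. Let $V\ge0$ be bounded, a.e. continuous, and zero outside $\mathcal W$.*

*Let $K$ be a sub-Markov kernel with $K(x,\cdot)=P(x,\cdot)$ for $x\notin B$. Suppose that, uniformly in $x\in B$,*
$$1-K1(x)=h^{2\beta}\Big(V\big(\tfrac{x-x_*}h\big)+o(1)\Big),\qquad\int(y-x)\,K(x,dy)=o(\Delta/h),$$
$$\int(y-x)(y-x)^\top K(x,dy)=\Delta(A+o(1)),\qquad\int|y-x|^3K(x,dy)=O(\Delta^{3/2}).$$
*Then $1-K^m1\le C\tau_N$ for all $m\le n$, and*
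$$1-\nu K^n1=h^{d-2}\big\{\rho_{a,b}(x_*)\Gamma_A(\tau_NV)+o(\tau_N)\big\}.$$

*Proof.* Let $\xi$ be the Markov chain with kernel $K/K1$, so that $K^m1(x)=\mathbb E_x\prod_{k<m}K1(\xi_k)$. Rescale space by $h$ around $x_*$, and let each step last $\Delta/h^2$. By the moment assumptions, the rescaled chain converges to $y+A^{1/2}W$ whenever its starting point converges to $y$ (Stroock and Varadhan, 1979, Theorem 11.2.3).

Outside $B$, the chain follows $P$. By Lemma 6.5, from rescaled distance $r$ it reaches $B$ within $n$ steps with probability $O(r^{2-d})$. This has two consequences.

First, from any point of $B$, with probability at least $c$, the chain makes no visit to $B$ between rescaled time $1$ and step $n$. So the rescaled time $\mathcal T$ that it spends in $B$ has uniformly exponential tails. Since $1-\prod K1(\xi_k)\le C\tau_N\mathcal T$, the first claim follows.

Second, the probability of a visit after rescaled time $S$ tends to $0$ as $N\to\infty$ and then $S\to\infty$. Weak convergence and uniform integrability therefore give
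$$\frac{1-K^m1(x_*+hy)}{\tau_N}\longrightarrow v(y):=\frac1\tau\,\mathbb E\Big[1-\exp\Big(-\tau\int_0^\infty V(y+A^{1/2}W_t)\,dt\Big)\Big]. \tag{14}$$
For $\tau=0$, the right side is defined by continuity. The convergence is uniform for bounded $y$ and $\delta n\le m\le n$, for every $\delta>0$.

Let $\iota$ be the first index at which the original chain lies in $B$. Then
$$1-\nu K^n1=\mathbb E\big[1-K^{n-\iota}1(X_\iota);\ \iota<n\big].$$
Lemma 6.5 gives $\mathbb P(\iota<n)\le Ch^{d-2}$ and $\mathbb P((1-\delta)n<\iota<n)\le C(\delta+h^2)h^{d-2}$. Hence, by (14),
$$1-\nu K^n1=\tau_N\,\mathbb E\Big[v\Big(\frac{X_\iota-x_*}h\Big);\ \iota<n\Big]+o(\tau_Nh^{d-2}).$$

The leading term depends on $V$ but not otherwise on $K$. So we may compute it for the kernel $K=(1-h^{2\beta}V((\cdot-x_*)/h))P$. For this kernel, telescoping $P^n-K^n$ gives
$$1-\nu K^n1=\frac{\tau_N}{h^2}\,\Delta\sum_{k<n}\int\nu_{k\Delta}(x)\,V\Big(\frac{x-x_*}h\Big)\,PK^{n-k-1}1(x)\,dx.$$
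By (14), this equals $\tau_Nh^{d-2}\{\rho_{a,b}(x_*)\int V(1-\tau v)+o(1)\}$. By (4), $\int V(1-\tau v)=\lim\Gamma_A(\tau_NV)/\tau_N$. ∎

The values $a(x_*)$ lie in a compact set. A subsequence argument therefore makes the applications below uniform in $(a,b,x_*)$.

#### 6.4.3 Upper bound

Fix $1<t_1<t$, and suppose first that $\tau<\infty$. By (12) and (13), there is $c_1>0$ such that
$$Nh^{d-2}\tau_N\asymp L,\qquad Nh^{d-2}J_{\tau_N}(t_1)\ge(d+c_1)L. \tag{15}$$
Take $\Lambda$ from Lemma 6.7, then $T$ large, then $\eta$ small. The constants $C_T$ below do not depend on $\eta$ or $\mathcal S$.

*Step 1: reduction to finitely many deviations.* Fix a cell and an entry $f$. Let $g_0\in\mathcal C$ be within $\eta$ of $h^{-\beta}f(x_*+h\,\cdot)$ on $\mathcal W$. Call the cell *bad* if $|\widehat v(y)-g_0(y)|>t$ for some $y\in[-1,1]^d$.

The function $F_y$ is convex, so $F_y(v+t)-F_y(v-t)$ is nondecreasing in $v$. In a bad cell we therefore have, for one choice of sign,
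$$F_y(g_0(y)\pm2t)\le F_y(g_0(y))\le\gamma(g_0).$$
Choose $g_1\in\mathcal C$ with $g_1(y)=g_0(y)\pm2t$ and $\gamma(g_1)\le\gamma(g_0)+4$. Then $g=(g_1-g_0)/2$ lies in $\mathcal C$, and $|g(y)|=t$. Extend $g$ by zero outside $\mathcal W$, and put $B=x_*+h\mathcal W$.

Expanding the contrast and using $\Delta=o(h^\beta)$, we get
$$S(g):=h^\beta\sum g(Y_k^j)\zeta_k^j-h^{2\beta}\sum g(Y_k^j)^2\ge-1-2\eta\|g\|_{\mathcal W}\,h^{2\beta}Z(B).$$
This inequality is preserved when $g$ is multiplied by a number in $(0,1)$. So it holds for some element of
$$\mathcal G=\big\{g\in\mathcal C:\ \|g\|_{\mathcal W}\le\Lambda,\text{ and either }\|g\|_{[-1,1]^d}\ge t\text{ or }\|g\|_{\mathcal W}=\Lambda\big\}.$$

By Lemma 6.4, (7) and (15), the following holds outside an event of probability $O(h^{d+1})$. We have $h^{2\beta}Z(B)\le C_TL$, and $h^\beta\sum e(Y_k^j)\zeta_k^j=O(L)$ for each $e$ in a basis of $\mathcal S$. Then $S/L$ is Lipschitz on $\mathcal G$, with a constant independent of $N$.

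Hence there is a finite set $\mathcal G_0\subset\mathcal G$, independent of $N$, such that outside the exceptional event a bad cell forces $S(g)\ge-C_T\eta L$ for some $g\in\mathcal G_0$.

*Step 2: the probability of one deviation.* Let $A=a(x_*)$ and $\mu=1/(2|A|_\infty^2)$. Since $\zeta$ is a function of two consecutive positions, $\mathbb Ee^{\mu S(g)}=(\nu K^n1)^N$, where
$$K(x,dy)=\exp\big(\mu h^\beta g\,\zeta-\mu h^{2\beta}g^2\big)P(x,dy)$$
and $g$ is evaluated at $(x-x_*)/h$. By Lemma 6.2,
$$1-K1=h^{2\beta}g^2\Big(\mu-\frac{\mu^2}2(A_{pp}A_{qq}+A_{pq}^2)+o(1)\Big).$$
The bracket is at least $1/(4|A|_\infty^2)+o(1)$. In particular, $K$ is sub-Markov.

The first moment of the increment under $K$ is $O(\Delta+h^{2\beta}\sqrt\Delta)=o(\Delta/h)$. The other two moment conditions follow from the exponential moment of $\zeta$. Lemma 6.8 gives
$$\mathbb Ee^{\mu S(g)}\le\exp\big(-Nh^{d-2}\rho_{a,b}(x_*)\Gamma_A(\tau_NV_{g,A})+o(L)\big). \tag{16}$$

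*Step 3: comparison with $J$.* Let $\widetilde g\in\mathcal H$ be within $\eta$ of $g$ on $\mathcal W$. If $\|g\|_{\mathcal W}=\Lambda$, item 1 of Lemma 6.7 applies to $\widetilde g$.

Otherwise, $|\widetilde g(y)|\ge(t+t_1)/2$ at some $y\in[-1,1]^d$. By item 2, the function $(t_1/\widetilde g(y))(\chi_T\widetilde g)(y+\cdot)$ is then admissible for $J_{\tau_N}(t_1)$. In both cases, (5) gives
$$\rho_{a,b}(x_*)\Gamma_A(\tau_NV_{g,A})\ge J_{\tau_N}(t_1)-C_T\eta\tau_N.$$

By (15), (16) and Markov's inequality, a cell is bad with probability at most
$$O(h^{d+1})+\exp\big(-(d+c_1-C_T\eta+o(1))L\big).$$
For small $\eta$, this is $o(h^d)$. So, with probability tending to $1$ uniformly over $\Sigma$, no cell is bad and the error is at most $(t+\eta)h^\beta$ throughout $I$.

*Step 4: the case $\tau=\infty$.* Let $J_\infty=\sup_{\tau'}J_{\tau'}$, which is finite. By (12), $J_{\tau'}(t_1)>J_\infty(1)$ for some finite $\tau'$.

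Keep only every $k$-th observation, with $k\sim\tau_N/\tau'$. The new value of $\tau_N$ tends to $\tau'$, and (15) holds for it by (13). The time horizon becomes $1-o(1)$, which changes none of the estimates. Steps 1–3 apply to the subsample.

*Step 5: expectations.* Take the estimators $\widehat f_Q$ of Section 3.1 at a dyadic scale $h'$ comparable to a large multiple of $h$. By (9), they all have error at most $C_1(h')^\beta$, outside an event of probability $o(h^\beta)$.

Project the estimate onto $[\widehat f_Q-C_1(h')^\beta,\ \widehat f_Q+C_1(h')^\beta]$ and then onto $[-\lambda,\lambda]$. The resulting risk is at most $(t+\eta+o(1))h^\beta$. Since $t-1$ and $\eta$ can be arbitrarily small, $\limsup\mathcal R_\infty/\varepsilon_{N,n}\le1$.

#### 6.4.4 Lower bound

Fix $0<t<t_2<t_1<1$.

*Step 1: a fixed bump.* Take $(a_N,b_N,x_N,g_N)$ attaining $J_{\tau_N}(t_1)$ within a factor $1+o(1)$. By Lemma 6.7, for a fixed large $T$, the functions $(t_2/t_1)\chi_Tg_N$ are uniformly bounded and have seminorm at most some $R'<R$.

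Along a subsequence, they converge uniformly to a function $g$, and $a_N(x_N)$ and $\rho_{a_N,b_N}(x_N)$ converge. The limit $g$ has compact support, $g(0)=t_2$ and $[g]_\beta<R$. By (12) and (13),
$$\limsup\frac{Nh^{d-2}}L\,\rho_{a_N,b_N}(x_N)\,\Gamma_{a_N(x_N)}\big(\tau_NV_{g,a_N(x_N)}\big)\le d\,t_1^{(d-2)/\beta}<d.$$
For $\tau<\infty$, this uses the $L^1$ bound in (5). For $\tau=\infty$, the ratio $Nh^{d-2}/L$ converges. We then apply the $L^1$ bound with a fixed $\tau'$ in place of $\tau_N$, and take the supremum over $\tau'$.

By the last property in (5), the upper limit stays below $d$ if we freeze $(a_N,b_N,x_N)$ at one large index. Call the frozen triple $(a,b,x_*)$.

*Step 2: room in the Hölder ball.* The strict inequality survives small uniform changes of $a$ within $\Sigma$. We may therefore mollify $a$.

If $\beta$ is an integer, we also make $a$ a polynomial of degree at most $\ell$ near $x_*$. To do so, multiply its Taylor remainder by a cutoff $0\le\phi\le1$ that vanishes near $x_*$ and equals $1$ outside a small ball. A slowly varying function of $\log|x-x_*|$ satisfies $|\nabla^i\phi|\le\eta'|x-x_*|^{-i}$ for $1\le i\le\beta$. The seminorm then increases by $O(\eta')$ and stays below $R$.

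Let $A=a(x_*)$, and choose $p$ with $A_{pp}=|A|_\infty$. Put
$$\Xi=\frac{Ae_pe_p^\top A}{A_{pp}^2},\qquad V_x=\frac{g^2}4\operatorname{tr}\big[(a(x)^{-1}\Xi)^2\big].$$
Then $|\Xi|_\infty=\Xi_{pp}=1$ and $V_{x_*}=V_{g,A}$. So there are $\eta>0$ and a small cube $I'\subset I$ containing $x_*$ such that, for large $N$,
$$Nh^{d-2}\rho_{a,b}(x)\,\Gamma_{a(x)}(\tau_NV_x)\le(d-3\eta)L,\qquad x\in I'. \tag{17}$$

Take $m=e^{dL-o(L)}$ points $x_i\in I'$ at mutual distance at least $hL^2$. Define
$$a_\theta=a+h^\beta\sum_i\theta_i\,g\Big(\frac{\cdot-x_i}h\Big)\Xi,\qquad\theta\in\{-1,1\}^m.$$
For large $N$, the bumps are far apart, so their sum has seminorm at most $[g]_\beta$. It follows that $(a_\theta,b)\in\Sigma$:

- For integer $\beta$, the derivatives of order $\beta$ of $a$ vanish where the bumps are located.
- For noninteger $\beta$, the smooth function $a$ contributes $O(\delta^{1-\beta+\ell})$ to the Hölder quotient at distances below $\delta$. The bumps contribute $o(1)$ at distances above $\delta$.

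*Step 3: reduction to exact recovery.* An estimator with uniform error at most $th^\beta$ recovers $\theta$ from the signs of $\widehat a_{pp}(x_i)-a_{pp}(x_i)$.

Put the uniform prior on $\theta$, and let $\Pi$ be the posterior. Suppose that the posterior mass of the true $\theta$ tends to $0$ in probability. Its expectation is $\mathbb E\sum_{\theta'}\Pi(\theta')^2$, so $\mathbb E\max\Pi\to0$. Every estimator then fails with probability tending to $1$, and $\mathcal R_\infty\ge(t-o(1))h^\beta$. It remains to prove this supposition.

*Step 4: the case $\tau<\infty$.* Work under $\mathbb P_\theta$. Let $\mathcal L_i$ be the likelihood ratio of the $N$ observed paths for the flip of $\theta_i$. The posterior mass of $\theta$ is at most $1/\sum_i\mathcal L_i$, so we show that $\sum_i\mathcal L_i\to\infty$ in probability. All estimates are uniform in $\theta$ and $i$.

Write $p$ and $p^i$ for the one-step densities before and after the flip. Then $\mathbb E\mathcal L_i^\alpha=(\nu K^n1)^N$, where $K$ has density
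$$p^{1-\alpha}(p^i)^\alpha=(1-\alpha)p+\alpha p^i-\Phi_\alpha.$$
Enlarge $\mathcal W$ so that $B_i=x_i+h\mathcal W$ contains the $h$-neighbourhood of the $i$-th bump. By Lemma 6.6, replacing $K$ by $P$ outside $B_i$ changes $\nu K^n1$ by $O(ne^{-cnh^2})=o(1/N)$.

The same lemma verifies the assumptions of Lemma 6.8, with potential $4\alpha(1-\alpha)V_{x_i}$. Therefore
$$\mathbb E\mathcal L_i^\alpha=\exp\big(-Nh^{d-2}\rho_{a,b}(x_i)\,\Gamma_{a(x_i)}(4\alpha(1-\alpha)\tau_NV_{x_i})+o(L)\big). \tag{18}$$
Take $\alpha=\frac12\pm\upsilon$ with $\upsilon=\eta/(8d)$. By (5), (17), (18) and Markov's inequality,
$$\mathbb E\big[\sqrt{\mathcal L_i};\ |\log\mathcal L_i|>\eta L\big]\le2e^{(-\upsilon\eta+4d\upsilon^2+o(1))L}\,\mathbb E\sqrt{\mathcal L_i}=o\big(\mathbb E\sqrt{\mathcal L_i}\big).$$
Put $D_i=\sqrt{\mathcal L_i}\,\mathbf 1\{|\log\mathcal L_i|\le\eta L\}$. Then
$$\mathbb ED_i=(1+o(1))\,\mathbb E\sqrt{\mathcal L_i},\qquad\sum_i\mathbb ED_i\ge e^{2\eta L},\qquad D_i\le e^{\eta L/2}. \tag{19}$$

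We now bound the correlations. Let $K_i$ have density $\sqrt{pp^i}$ on $B_i$ and equal $P$ elsewhere. View it as the kernel of a killed chain, with killing probability $k_i=1-\nu K_i^n1$.

For $i\ne i'$, we have $\mathbb E\sqrt{\mathcal L_i\mathcal L_{i'}}=(\nu K_{ii'}^n1)^N$, where $K_{ii'}$ has density $\sqrt{p^ip^{i'}}$. Up to an error $o(1/N)$ in $\nu K_{ii'}^n1$, this kernel equals $K_i$ on $B_i$, $K_{i'}$ on $B_{i'}$, and $P$ elsewhere. So the event of being killed in $B_i$ before visiting $B_{i'}$ has the same probability under $K_{ii'}$ and $K_i$.

Under $K_i$, being killed after a visit to $B_{i'}$ requires three things:

- the chain reaches $B_i\cup B_{i'}$, which has probability $O(h^{d-2})$;
- it travels from $B_{i'}$ to $B_i$, which has conditional probability $O(L^{-2})$ by Lemma 6.5;
- it is then killed, which has conditional probability $O(\tau_N)$ by Lemma 6.8.

The product is $o(1/N)$, because $Nh^{d-2}\tau_N=O(L)$. The same holds with $i$ and $i'$ exchanged. Thus
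$$\nu K_{ii'}^n1\le1-k_i-k_{i'}+o(1/N)\le(1-k_i)(1-k_{i'})\big(1+o(1/N)\big).$$
It follows that $\mathbb ED_iD_{i'}\le(1+o(1))\,\mathbb ED_i\,\mathbb ED_{i'}$.

By (19) and Chebyshev's inequality, $\sum_iD_i\ge e^{2\eta L}/2$ with probability tending to $1$. Since $\mathcal L_i\ge e^{-\eta L/2}D_i$, we obtain $\sum_i\mathcal L_i\to\infty$ in probability.

*Step 5: the case $\tau=\infty$.* Give the statistician the continuous paths, which can only reduce the risk. Let $O_i=x_i+h\{g\ne0\}$, and let $k_i$ now be the probability that one path enters $O_i$.

Let $F$ be a compact subset of $\{g\ne0\}$. Let $u$ be the function of Section 2.3 for the matrix $a(x_i)$ and the potential $\tau'V_{x_i}$. The measure $\tau'V_{x_i}u\,dy$ has mass $\Gamma_{a(x_i)}(\tau'V_{x_i})$. Its Green potential is $1-u$, which tends to $1$ uniformly on $F$ as $\tau'\to\infty$.

For fixed $\delta'$, item 2 of Proposition 6.1 gives
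$$\int_0^{\delta'}p_t(y,z)\,dt=(1+o(1))\,G_{a(x_i)}(y-z),$$
uniformly for $y,z$ within $O(h)$ of $x_i$. Apply (8) to $x_i+hF$ and the rescaled measure. Let $\tau'\to\infty$, let $F$ increase to $\{g\ne0\}$, and take $\delta'$ arbitrarily small. This gives
$$k_i\le h^{d-2}\Big(\rho_{a,b}(x_i)\sup_{\tau'}\Gamma_{a(x_i)}(\tau'V_{x_i})+o(1)\Big).$$

Since $Nh^{d-2}/L$ converges and $\tau_N\to\infty$, (17) yields $Nk_i\le(d-2\eta)L$ for large $N$. The expected number of sets $O_i$ that no path enters is therefore at least $e^{\eta L}$.

By Lemma 6.5, one path enters two given sets with probability $O(h^{d-2}L^{-2})=o(1/N)$. Chebyshev's inequality then shows that the number of sets not entered tends to infinity in probability.

By pathwise uniqueness, flipping $\theta_i$ does not change the law of the paths on the event that $O_i$ is not entered. Each such flip has the same posterior mass as $\theta$, so this mass tends to $0$.

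In both cases, $\liminf\mathcal R_\infty/\varepsilon_{N,n}\ge t$. Letting $t\uparrow1$ completes the proof. ∎
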